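\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Thresholds for Sparse Signal Recovery\\ from Subgaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of the support of a $k$-sparse vector in $\Real^n$ from noisy measurements with i.i.d.\ subgaussian entries. In the linear sparsity regime, every such ensemble has the sharp threshold $k+8\sigma^2\mu^{-2}\log n$, where $\mu$ is the minimum non-zero magnitude and $\sigma^2$ is the noise variance. More generally, we find the threshold and show that it does not depend on the ensemble whenever $k\ge n^{2/3}$ or $\mu/\sigma\le k^{o(1)}$. Outside this range it can depend on the ensemble. Laws with a bounded density are always best, lattice laws such as the Bernoulli law are always worst, and we determine the thresholds of both classes at every diverging sparsity and every signal-to-noise ratio. Achievability holds for the least squares decoder, and the converses are strong converses for all decoders.
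\end{abstract}

\section{Introduction}
\label{sec:intro}
How many noisy linear measurements are needed to locate the non-zero entries of a sparse signal, and how does the answer depend on the measurement ensemble? The model is
\begin{equation}
y=Ax+z,
\end{equation}
where $A\in\Real^{m\times n}$ and $z\sim\mathcal N(0,\sigma^2\Id)$ is independent of $A$. The signal lies in
\[
\mathcal X=\{x\in\Real^n:\ |\supp(x)|=k,\ |x_i|\ge\mu\text{ for all }i\in\supp(x)\}.
\]
There is no upper bound on the amplitudes. We put $I=\supp(x)$ and $s=\mu^2/\sigma^2$. Throughout, $k\to\infty$ and $k\le\rho n$ for a fixed $\rho<1$, and $s>0$ varies arbitrarily with $n$. This covers both of the usual regimes:
\begin{itemize}
\item \textbf{Sublinear}: $k=o(n)$;
\item \textbf{Linear}: $k=\lfloor\rho n\rfloor$.
\end{itemize}

\begin{defn}
The matrix $A$ is drawn from a \emph{subgaussian ensemble} if its entries are i.i.d.\ copies of a fixed variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\Pr(|\xi|\ge t)\le2e^{-ct^2}$ for some $c>0$ and all $t>0$. The ensemble is \emph{lattice} if $\xi$ takes values in an arithmetic progression. The \emph{Bernoulli} ensemble, with $\xi$ uniform on $\{-1,1\}$, is an example.
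\end{defn}

Performance is measured by exact support recovery, called error metric~1 in \cite{AT,TBH}. For a decoder $\mathcal D$, set
\[
p_{err}(\mathcal D|x)=\Pr(\mathcal D(A,y)\ne I),\qquad
p^*(m)=\inf_{\mathcal D}\sup_{x\in\mathcal X}p_{err}(\mathcal D|x),
\]
the probability being over $A$ and $z$. A sequence $m^*$ is the \emph{threshold} if, for every fixed $\epsilon>0$, we have $p^*(m)\to0$ for $m\ge(1+\epsilon)m^*$ and $p^*(m)\to1$ for $m\le(1-\epsilon)m^*$.

Tune, Bhaskaran and Hanly \cite{TBH} extended the Gaussian achievability theorem of \cite{AT} to subgaussian ensembles. Their result says that, in the linear regime, $O(k)$ measurements suffice if $k\mu^4/\log k\to\infty$. We replace this order estimate by a threshold, and we do so in both regimes. With natural logarithms, define
\begin{gather}
L=\log\binom nk,\qquad G=\frac{2L}{\log(1+ks)},\qquad D=\frac{2(\sqrt{\log k}+\sqrt{\log n})^2}{s},\\
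M=k+\max\{G,D\},\qquad M^+=\max\Big\{M,\ \frac{2L}{\log k}\Big\}.
\end{gather}

Section~\ref{sec:ach} shows that $(1+\epsilon)M^+$ measurements suffice for every subgaussian ensemble, and that $(1+\epsilon)M$ suffice if $\xi$ has a bounded density. Section~\ref{sec:conv} shows that $(1-\epsilon)M$ measurements never suffice, and that $(1-\epsilon)M^+$ do not suffice for a lattice ensemble. Hence the threshold is
\begin{itemize}
\item $M$ for \emph{every} subgaussian ensemble if $k\ge n^{2/3}$ or $s\le k^{o(1)}$, and in particular $k+8s^{-1}\log n$ in the linear regime;
\item $M$ for ensembles with a bounded density, at all $k$ and $s$;
\item $M^+$ for lattice ensembles, at all $k$ and $s$.
\end{itemize}
The exponent $2/3$ cannot be lowered. Note that the lattice term $2L/\log k$ enters through a maximum, and no further $k$ measurements are paid for the unknown amplitudes. This is the most delicate part of the proof, and it rests on an inverse Littlewood--Offord argument.

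\section{Achievability}
\label{sec:ach}
For $J\subset\{1,\dots,n\}$, let $A_J$ be the corresponding column submatrix, $\Pi_J$ the orthogonal projection onto its range, and $\Pi_J^\perp=\Id-\Pi_J$. We do not assume that $A_J$ has full rank.

\begin{defn}[Least squares decoder]
The decoder $\mathcal D_{LS}$ returns the $k$-set $J$ that minimizes $\|\Pi_J^\perp y\|$. A tie counts as an error.
\end{defn}
This decoder does not use $\mu$, $\sigma$ or the law of $\xi$.

\begin{thm}[Achievability]
\label{thm:ach}
Fix a subgaussian ensemble and $\epsilon\in(0,1)$. If $m\ge(1+\epsilon)M^+$, then
\[
\sup_{x\in\mathcal X}p_{err}(\mathcal D_{LS}|x)\to0.
\]
If $\xi$ has a bounded density, the same holds for $m\ge(1+\epsilon)M$.
\end{thm}

From now on we rescale so that $\sigma=1$. Constants $c,C>0$ may depend on the law of $\xi$ and on parameters declared fixed. Asymptotic estimates are uniform in $x$ and $J$, and ``w.h.p.'' means with probability tending to one. Put $d=m-k$. Either hypothesis of the theorem gives
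\begin{equation}
\label{eq:d}
d\ge\epsilon k,\qquad m\le(1+1/\epsilon)d,\qquad d\ge(1+\epsilon)\max\{G,D\}.
\end{equation}

For a $k$-set $J\ne I$, write $T=I\setminus J$, $U=J\setminus I$ and $\ell=|T|=|U|$. Define
\begin{align*}
W_J&=\{v\in\Real^n:\ \supp(v)\subset I\cup J,\ v_T=x_T\},\\
\Omega_J&=\{\|\Pi_J^\perp y\|\le\|\Pi_I^\perp y\|\},\\
\Gamma_J&=\{\|Av\|\le4\sqrt m\text{ for some }v\in W_J\}.
\end{align*}
The decoder errs only if some $\Omega_J$ occurs. On $\Omega_J$ there is an $x'$ supported on $J$ with $\|y-Ax'\|\le\|z\|$, so that $\|A(x-x')\|\le2\|z\|$. Thus $\Omega_J$ implies $\Gamma_J$ on the event $\|z\|\le2\sqrt m$, which holds w.h.p.

The number of sets $J$ with a given $\ell$ is $\binom k\ell\binom{n-k}\ell\le e^{\lambda_\ell}$, where $\lambda_\ell=\ell\log(e^2nk/\ell^2)$. Since $L\ge k\log(n/k)$,
\begin{equation}
\label{eq:lambda}
2\ell\le\lambda_\ell\le\alpha L+2k\alpha\log(e/\alpha)\le\alpha L+2k,\qquad\alpha=\ell/k.
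\end{equation}
Let $\delta>0$ be the constant supplied by Lemma~\ref{lem:near} below. We distinguish two sources of error:
\begin{itemize}
\item \emph{near} sets $J$, with $\lambda_\ell\le\delta d$, which account for the term $D$;
\item \emph{far} sets $J$, with $\lambda_\ell>\delta d$, which account for $G$ and $2L/\log k$.
\end{itemize}

\subsection{Proof of Achievability}
We use three standard estimates \cite{RVHW,Ver}. Let $X$ be an $N\times j$ matrix of i.i.d.\ copies of $\xi$, and let $Q$ be a fixed orthogonal projection of rank $r$. For $\kappa\in(0,1)$ and $u>0$,
\begin{align}
\Pr(\|r^{-1}X^\top QX-\Id\|>\kappa)&\le2\cdot9^je^{-c\kappa^2r},\label{eq:hw}\\
\Pr\big(\|X\|>C(\sqrt N+\sqrt j+u)\big)&\le2e^{-u^2},\label{eq:op}\\
\Pr(\|Qz\|>\sqrt r+u)&\le e^{-u^2/2}.\label{eq:chi}
\end{align}
The first is the Hanson--Wright inequality for the vectors $Xv$, with a union bound over a $1/4$-net of unit vectors $v$.

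\begin{lem}[Near sets]
\label{lem:near}
Under \eqref{eq:d}, there is a fixed $\delta>0$ such that w.h.p.\ $\Omega_J$ occurs for no near set $J$.
\end{lem}
\begin{IEEEproof}
Fix $\kappa\in(0,1/2)$ with $(1-2\kappa)\sqrt{(1-\kappa)(1+\epsilon)}>1+2\kappa$. The projection $Q=\Pi^\perp_{I\cap J}$ has rank $r\ge d$ and is independent of $A_{T\cup U}$. By \eqref{eq:hw} and \eqref{eq:lambda},
\begin{equation}
\label{eq:iso}
\|r^{-1}A_{T\cup U}^\top QA_{T\cup U}-\Id\|\le\kappa\quad\text{for all near }J,
\end{equation}
except with probability $2d\,e^{4\delta d-c\kappa^2d}$. Choose $\delta$ so that this tends to zero.

Let $P_1,P_2,P_3$ project onto the ranges of $QA_T$, $QA_U$ and $\Pi_I^\perp A_U$, respectively. Then $\Pi_I=\Pi_{I\cap J}+P_1$ and $\Pi_J=\Pi_{I\cap J}+P_2$, so $\Omega_J$ is the event $\|P_1y\|\le\|P_2y\|$. A unit vector $w$ in the range of $P_2$ satisfies $w=P_1w+P_3w$, and \eqref{eq:iso} gives $\|P_1w\|\le\kappa/(1-\kappa)\le2\kappa$. As $P_3y=P_3z$, it follows that
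\[
\|P_2y\|\le2\kappa\|P_1y\|+\|P_3z\|.
\]
Moreover $P_1y=QA_Tx_T+P_1z$, and $\|QA_Tx_T\|^2\ge(1-\kappa)d\ell s$. Therefore $\Omega_J$ implies
\begin{equation}
\label{eq:nearerr}
(1-2\kappa)\sqrt{(1-\kappa)d\ell s}\le\|P_1z\|+\|P_3z\|.
\end{equation}
Given $A$, the projection $P_1$ depends only on $T$, and $P_3$ only on $U$. Both have rank at most $\ell$. Apply \eqref{eq:chi} with $u=(1+\kappa)\sqrt{2\ell\log k}$ to the at most $k^\ell$ sets $T$, and with $u=(1+\kappa)\sqrt{2\ell\log n}$ to the at most $n^\ell$ sets $U$. The total failure probability is at most $\sum_{\ell\ge1}(k^{-2\kappa\ell}+n^{-2\kappa\ell})\to0$. So w.h.p.\ the right side of \eqref{eq:nearerr} is at most $(1+2\kappa)\sqrt{\ell sD}$ for every $J$. Since $d\ge(1+\epsilon)D$, this excludes \eqref{eq:nearerr}.
\end{IEEEproof}

For far sets we need probabilities much smaller than $e^{-Cm}$, uniformly over the unbounded set $W_J$. The next lemma provides them by double sampling, as in \cite{VC,KPW}. We write $a$ for a generic row of $A$.

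\begin{lem}
\label{lem:slab}
Let $\mathcal S$ be a countable union of compact subsets of a linear subspace $V\subset\Real^n$. Let $\gamma\in(0,1)$, and let $r\ge1$ be an integer with $\dim V\le r\le(1-\gamma)m$. Suppose that $\tau,p>0$ and $\Pr(|\ip av|\le\tau)\le p$ for all $v\in\mathcal S$. Then, with an absolute constant $C$,
\[
\Pr\big(\|Av\|\le\tau\sqrt{\gamma m}\text{ for some }v\in\mathcal S\big)\le C^mp^{(1-\gamma)m-r}.
\]
\end{lem}
\begin{IEEEproof}
We may assume $p\le1$. Extend the rows of $A$ to an i.i.d.\ sample $a_1,\dots,a_N$, where $N=\lceil m/p\rceil\le2m/p$, and let $Z(v)=\{i\le N:|\ip{a_i}v|\le\tau\}$. If $v$ witnesses the event, then $Z(v)$ contains at least $m'=\lceil(1-\gamma)m\rceil$ of the first $m$ indices. Given $A$, Markov's inequality shows that, with probability at least $1/2$, it contains at most $4m$ other indices. The required probability is thus at most twice that of
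\begin{equation}
\label{eq:double}
\exists v\in V:\quad|Z(v)|\le5m,\quad|Z(v)\cap\{1,\dots,m\}|\ge m'.
\end{equation}
Condition on the sample and permute it uniformly, which preserves its law. The set $Z(v)$ is constant on each face of an arrangement of $2N$ hyperplanes in $V$. The number of faces is at most
\[
\sum_{j\le r}2^j\binom{2N}j\le(4eN/r)^r\le(8e)^mp^{-r}.
\]
A given set of at most $5m$ rows fills $m'$ or more of the first $m$ positions with probability at most $\binom m{m'}(5m/N)^{m'}\le10^mp^{m'}$. A union bound in \eqref{eq:double} finishes the proof.
\end{IEEEproof}

To apply this we need a bound for one row. Let $\tilde\xi$ be the difference of two independent copies of $\xi$. Its variance is $2$, so we can fix $C_0\ge1$ with $c_0:=\Pr(1\le|\tilde\xi|\le C_0)>0$. Define
\begin{equation}
F_v(\theta)=\sum_i\sin^2(\theta v_i/2),\qquad q(v)=\int_{-C_0}^{C_0}e^{-c_0F_v(\theta)}\,d\theta.
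\end{equation}

\begin{lem}
\label{lem:ball}
For $\tau\ge1$, $\Pr(|\ip av|\le\tau)\le C\tau q(v)$. If $0<t\le1$ and $v$ has $j$ coordinates with $v_i^2\ge t$, then $q(v)\le C/\sqrt{jt}$.
\end{lem}
\begin{IEEEproof}
This is the classical Fourier argument \cite{Ess,Hal}. Let $\phi$ be the characteristic function of $\xi$, and let $Y$ be $|\tilde\xi|$ conditioned to lie in $[1,C_0]$. We have $|\phi(u)|\le\exp(-(1-|\phi(u)|^2)/2)\le\exp(-c_0\E\sin^2(uY/2))$. Jensen's inequality and a change of variable give
\[
\int_{-1}^1\prod_i|\phi(\theta v_i)|\,d\theta\le\E\int_{-1}^1e^{-c_0F_v(\theta Y)}d\theta\le q(v).
\]
By Esseen's inequality, $\ip av$ falls in any given interval of length $2$ with probability at most a constant times the left side. This proves the first claim.

By H\"older's inequality, $q(v)$ is at most the geometric mean of the $j$ integrals $\int_{-C_0}^{C_0}e^{-c_0j\sin^2(\theta v_i/2)}d\theta$. Each covers at most $1+C_0|v_i|/\pi$ periods, and one period contributes at most $C/(|v_i|\sqrt j)$. This proves the second claim.
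\end{IEEEproof}

If the density of $\xi$ is bounded by $K$, that of $\ip av$ is bounded by $\sqrt2K/\|v\|$ \cite[Theorem 1.2]{RVsb}. Now suppose that $x_T$ has at least $j$ entries with $x_i^2\ge t$, and that either $t\le1$ or $\xi$ has a bounded density. In both cases $\Pr(|\ip av|\le\tau)\le C\tau/\sqrt{jt}$ on $W_J$, for $\tau\ge1$. Fix $\eta\in(0,1)$ and apply Lemma~\ref{lem:slab} to $W_J$ with $r=k+1$, a fixed $\gamma$ such that $\gamma m+1\le\eta d$, and $\tau=4/\sqrt\gamma$. For large $n$ we obtain
\begin{equation}
\label{eq:basic}
\Pr(\Gamma_J)\le C_\eta^{\,d}\,(jt)^{-(1-\eta)d/2}.
\end{equation}

\begin{lem}[Far sets, diverging total SNR]
\label{lem:mid}
Let $t\le s$ satisfy $kt\to\infty$, and suppose that $t\le1$ or that $\xi$ has a bounded density. If \eqref{eq:d} holds and $d\ge(2+\epsilon)L/\log(1+kt)$, then $\sum_{J\text{ far}}\Pr(\Gamma_J)\to0$.
\end{lem}
\begin{IEEEproof}
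By \eqref{eq:lambda},
\[
\frac{\lambda_\ell}d\le\frac{\alpha\log(1+kt)}{2+\epsilon}+\frac2\epsilon\,\alpha\log\frac e\alpha.
\]
If $\ell t$ stays bounded, then $\alpha=O(1/(kt))$ and the right side tends to zero. Hence $\ell t\to\infty$ uniformly over far sets. Concavity gives $\alpha\log(1+kt)\le\log(1+\ell t)$. Use \eqref{eq:basic} with $j=\ell$ and with $\eta$ so small that $(1-\eta)/2>1/(2+\epsilon)$. The far sets with a given $\ell$ then contribute at most $\exp(Cd-cd\log(\ell t))\le e^{-d}$. Finally $ke^{-d}\to0$.
\end{IEEEproof}

When $ks$ is bounded, the factor $C_\eta^d$ in \eqref{eq:basic} is too costly. In that case we compare the missed part of the signal with a Gaussian vector.

\begin{lem}[Far sets, bounded total SNR]
\label{lem:low}
If \eqref{eq:d} holds and $ks\le K$ for a fixed $K$, then w.h.p.\ $\Omega_J$ occurs for no far set $J$.
\end{lem}
\begin{IEEEproof}
Here $d\ge D\ge2k\log n/K$, so $k=o(m)$. From $d\ge(1+\epsilon)G$, \eqref{eq:lambda} and concavity we get $L=O(d)$ and
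\begin{equation}
\label{eq:lowlambda}
\lambda_\ell\le\frac m{2(1+\epsilon)}\log(1+\ell s)+o(m).
\end{equation}
In particular, far sets have $\log(1+\ell s)\ge\delta$ for large $n$.

Let $T'=\{i\in T:x_i^2\le k^{-1/2}\}$. If $|T\setminus T'|\ge k^{3/4}$, then \eqref{eq:basic} gives $\Pr(\Gamma_J)\le C^dk^{-d/16}$. The sum of this over $e^L$ sets tends to zero. We may therefore assume $|T\setminus T'|<k^{3/4}$, in which case
\[
\omega^2:=1+\|x_{T'}\|^2\ge1+\ell s-o(1).
\]
The vector $w=(A_{T'}x_{T'}+z)/\omega$ has i.i.d., uniformly subgaussian coordinates of mean zero and variance one. Since $\sum_{i\in T'}|x_i/\omega|^3\le k^{-1/4}$, their law tends to $\mathcal N(0,1)$, uniformly in $x$ and $T$. The second moments agree, so the convergence also holds in quadratic Wasserstein distance. Using auxiliary randomness, couple $w$ coordinate by coordinate with $g\sim\mathcal N(0,\Id)$ so that $\E(w_1-g_1)^2=o(1)$. We make one such coupling for each $T$, with $(w,g)$ independent of the columns outside $T'$.

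Fix a small $\eta>0$. By Bernstein's inequality, the bounds
\[
\|w-g\|\le\eta\sqrt m,\qquad\|g\|\ge(1-\eta)\sqrt m,\qquad\|z\|\le(1+\eta)\sqrt m
\]
fail with probability at most $Ce^{-c_\eta m}$. There are at most $2^k=e^{o(m)}$ sets $T$, so w.h.p.\ the bounds hold for all of them.

Put $S=J\cup(T\setminus T')$. Then $\Pi_S^\perp y=\omega\Pi_S^\perp w$, and $\|\Pi_S^\perp y\|\le\|z\|$ on $\Omega_J$. Together with the bounds above, $\Omega_J$ therefore implies
\begin{equation}
\label{eq:beta}
\|\Pi_S^\perp g\|^2\le\beta\|g\|^2,\qquad\beta=\frac{1+C\eta}{1+\ell s}<1,
\end{equation}
where $C$ depends only on $K$. Condition on $A_S$, which is independent of $g$ and has rank $r\le2k$. Then \eqref{eq:beta} reads $\beta\chi_r^2-(1-\beta)\chi_{m-r}^2\ge0$, with independent chi-square variables. Chernoff's bound with parameter $(1-\eta)/(2\beta)$ bounds its probability by
\[
\eta^{-r/2}\Big(\frac\beta{1-\eta}\Big)^{(m-r)/2}\le\exp\Big(-\frac m2\log(1+\ell s)+C\eta m+o(m)\Big).
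\]
By \eqref{eq:lowlambda}, the sum over far sets is at most $k\exp(-\epsilon\delta m/4+C\eta m+o(m))$. This tends to zero if $\eta$ is small.
\end{IEEEproof}

For a general law and $s>1$, Lemma~\ref{lem:mid} with $t=1$ requires about $k+2L/\log k$ measurements. To reach $M^+$ we must use the arithmetic structure of vectors with large $q(v)$. Put
\[
\Lambda=\log k,\qquad h=\lfloor\sqrt k/\Lambda^3\rfloor.
\]
A \emph{lazy sign} takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The following lemma is proved in the Appendix.

\begin{lem}
\label{lem:structure}
Fix $K$. There is a $c_1>0$ such that the following holds for large $k$ and $1\le t\le k^K$. Let $v$ be a real vector having at least $k/\Lambda^2$ coordinates with $v_i^2\ge t$, and suppose that $q(v)\ge8/(h\sqrt t)$. Then there are index sets $B\subset R$ with $|R|\le k/\Lambda$ such that, for independent lazy signs $\zeta_j$,
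\begin{equation}
\label{eq:guess}
\Pr\Big(\Big|v_i-\sum_{j\in B}\zeta_jv_j\Big|\le\frac1h\Big)\ge c_1h\,q(v)\quad\text{for every }i\notin R.
\end{equation}
\end{lem}

Thus almost every coordinate can be guessed from a few others. The factor $h=k^{1/2-o(1)}$ on the right of \eqref{eq:guess} is what saves $k$ measurements.

\begin{lem}[Far sets, high SNR]
\label{lem:high}
Fix $K$, assume \eqref{eq:d}, and let $1\le t\le\min\{s,k^K\}$. For every $J$ with $\ell\ge k/\Lambda^2$,
\[
\Pr\big(\Gamma_J,\ \|A_J\|\le\Lambda\sqrt m\big)\le k^{o(m)}\big((kt)^{-d/2}+k^{-m/2}\big).
\]
\end{lem}
\begin{IEEEproof}
We use Lemma~\ref{lem:slab} with $\gamma=\Lambda^{-2}$ and $\tau=\Lambda^6$, so that $\tau\sqrt{\gamma m}=\Lambda^5\sqrt m$. Set $p_0=8/(h\sqrt t)\ge k^{-K-1}$. By Lemmas~\ref{lem:slab} and~\ref{lem:ball}, the probability that $\Gamma_J$ has a witness with $q(v)\le p_0$ is at most
\[
C^m(C\tau p_0)^{d-\gamma m-1}=k^{o(m)}(kt)^{-d/2}.
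\]

By Lemma~\ref{lem:ball}, every $v\in W_J$ has $q(v)\le C\Lambda/\sqrt k$. So each remaining vector satisfies $p\le q(v)\le2p$ for one of $O(\Lambda)$ values $p=2^ip_0\le C\Lambda/\sqrt k$. For such a $p$, and for $B\subset R\subset I\cup J$ with $|R|\le k/\Lambda$, let $\mathcal C$ consist of the $v\in W_J$ such that $p\le q(v)\le2p$ and the probability in \eqref{eq:guess} is at least $c_1hp$ for all $i\in J\setminus R$. These classes are closed, and there are at most $O(\Lambda)3^{2k}=k^{o(m)}$ of them. They cover the remaining vectors, by Lemma~\ref{lem:structure} applied to $v_{I\cup J}$. Fix a class, and let $\mathcal E$ be the event that $\|A_J\|\le\Lambda\sqrt m$ and $\Gamma_J$ has a witness in $\mathcal C$.

Independently of $A$, draw independent lazy signs $\zeta_{ij}$ and define a random linear map $\Phi$ by
\[
(\Phi v)_i=\sum_{j\in B}\zeta_{ij}v_j\quad(i\in J\setminus R),\qquad(\Phi v)_i=v_i\quad\text{otherwise}.
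\]
On $W_J$, the vector $\Phi v$ is an affine function of $v_{J\cap R}$. Hence
\[
\mathcal S_\Phi=\{\Phi v:\ v\in\mathcal C,\ \|\Phi v-v\|_\infty\le1/h\}
\]
lies in a subspace of dimension at most $k/\Lambda+1=o(m)$. For $v$ as in this definition, $\Phi v-v$ is supported on $J$ and has norm at most $\sqrt k/h\le2\Lambda^3$. For fixed $\Phi$, Lemma~\ref{lem:ball} and the subgaussian tail bound give
\[
\Pr(|\ip a{\Phi v}|\le\tau)\le\Pr(|\ip av|\le2\tau)+2e^{-c\Lambda^6}\le C\tau p.
\]
Since $p\ge k^{-K-1}$, Lemma~\ref{lem:slab} yields, for every $\Phi$,
\begin{equation}
\label{eq:phi}
\Pr\nolimits_A\big(\|Av'\|\le\Lambda^5\sqrt m\text{ for some }v'\in\mathcal S_\Phi\big)\le k^{o(m)}p^m.
\end{equation}

Conversely, fix $A\in\mathcal E$ and a witness $v\in\mathcal C$. With probability at least $(c_1hp)^k$ over $\Phi$, we have $\|\Phi v-v\|_\infty\le1/h$. In that case $\Phi v\in\mathcal S_\Phi$ and $\|A\Phi v\|\le(4+2\Lambda^4)\sqrt m$, so the event in \eqref{eq:phi} occurs. By Fubini's theorem, $(c_1hp)^k\Pr(\mathcal E)\le k^{o(m)}p^m$. Therefore
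\[
\Pr(\mathcal E)\le k^{o(m)}k^{-k/2}p^{d}\le k^{o(m)}k^{-m/2},
\]
where the last step uses $p\le C\Lambda/\sqrt k$. Summing over the classes proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Lemma~\ref{lem:near} handles near sets. For far sets, every subsequence has a further subsequence on which one of the following cases holds, so it suffices to treat each of them.

1) \emph{$ks$ is bounded.} Apply Lemma~\ref{lem:low}.

2) \emph{$ks\to\infty$, and $s\le1$ or $\xi$ has a bounded density.} Apply Lemma~\ref{lem:mid} with $t=s$. Cases 1 and 2 prove the assertion for bounded densities, so from here on $m\ge(1+\epsilon)2L/\Lambda$.

3) \emph{$s>1$ and $\log n/\log k\to\infty$.} Then $k=o(L/\Lambda)$, so $d\ge(2+\epsilon)L/\log(1+k)$ for large $n$. Apply Lemma~\ref{lem:mid} with $t=1$.

4) \emph{$s>1$ and $n\le k^K$ for a fixed $K$.} Then $L\le Kk\Lambda$ and $\lambda_\ell\le C\ell\Lambda$, so far sets have $\ell\ge k/\Lambda^2$. By \eqref{eq:op} with $u^2=2L$, w.h.p.\ $\|A_J\|\le\Lambda\sqrt m$ for all $J$. Take $t=\min\{s,k^{4K/\epsilon}\}$. For large $n$,
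\[
\frac m2\log k\ge(1+\epsilon)L,\qquad\frac d2\log(kt)\ge(1+\epsilon/2)L.
\]
The second inequality follows from $d\ge(1+\epsilon)G$ if $t=s$, and from $d\ge\epsilon k$ otherwise. Hence $e^L$ times the bound of Lemma~\ref{lem:high} is at most $k^{o(m)-cm}\to0$.
\end{IEEEproof}

\begin{rem}
\label{rem:cramer}
If $\log n=o(k)$, the bounded density may be replaced by Cram\'er's condition $\limsup_{|u|\to\infty}|\phi(u)|<1$. This holds for every law with an absolutely continuous component. Indeed, the condition gives $|\phi(u)|\le e^{-c\min\{u^2,1\}}$, so Esseen's inequality gives $\Pr(|\ip av|\le\tau)\le C\tau((\ell s)^{-1/2}+e^{-c\ell})$ on $W_J$. Thus \eqref{eq:basic} holds for $j=\ell$ and $t=s$ with an extra term $C^de^{-c\ell d}$. Since $\lambda_\ell\le2\ell\log(en)=o(\ell d)$, far sets have $\ell\to\infty$, and the extra terms sum to $o(1)$ in Lemma~\ref{lem:mid}.
\end{rem}

\section{Converse on the Number of Measurements}
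\label{sec:conv}
The decoder is now arbitrary, and it may know $k$, $\mu$, $\sigma$ and the ensemble.

\begin{thm}[Strong converse]
\label{thm:conv}
Fix a subgaussian ensemble and $\epsilon\in(0,1)$. If $m\le(1-\epsilon)M$, then $p^*(m)\to1$. For a lattice ensemble, the same holds if $m\le(1-\epsilon)M^+$.
\end{thm}

We bound $p^*$ from below by Bayes error probabilities for suitable priors on $\mathcal X$. The first lemma shows that large unknown amplitudes use up measurements even when their locations are known.

\begin{lem}
\label{lem:nuis}
Let $b<k$, $S=\{1,\dots,b\}$ and $Q=\Pi_S^\perp$. Let $I'$ be a uniform $(k-b)$-subset of $\{b+1,\dots,n\}$, and put $w=\mu A\mathbf 1_{I'}+z$. Then $p^*(m)$ is at least the Bayes error probability for recovering $I'$ from $(A,Qw)$.
\end{lem}
\begin{IEEEproof}
Let $x$ equal $\mu$ on $I'$, and let $x_S$ be independent and uniform on $[t,2t]^b$, with $t\ge\mu$. Then $y=Qw+A_S(x_S+u)$, where $u$ is a function of $(A,w)$. Given $(A,I',z)$, the laws of $x_S+u$ and $x_S$ are within $\min\{1,\|u\|_1/t\}$ in total variation. Let $t\to\infty$ with $n$ fixed. By dominated convergence, replacing $y$ by $Qw+A_Sx_S$ changes every error probability by a uniformly vanishing amount. The latter observation can be simulated from $(A,Qw)$.
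\end{IEEEproof}

We need two more facts. First, let $X$ be an $N\times j$ matrix from the ensemble, with $N\to\infty$ and $N-j\ge cN$. Apply \eqref{eq:hw} to each column, projected orthogonally to its predecessors. This shows that w.h.p.
\begin{equation}
\label{eq:det}
\det(X^\top X)\ge((N-j)/2)^j>0.
\end{equation}
Second, let $I$ be uniform, let $f(y|A,I)$ be the conditional density of $y$, and let $f_0$ be any probability density on $\Real^m$. With $\imath=\log(f(y|A,I)/f_0(y))$, every decoder satisfies, for all $u$,
\begin{equation}
\label{eq:vh}
\Pr(\mathcal D(A,y)=I)\le\Pr(\imath>u)+e^{u-L}.
\end{equation}
This is the argument of \cite{VH}: on $\{\imath\le u\}$, bound $f$ by $e^uf_0$ and sum over the disjoint decoding regions.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
A decoder can ignore rows, so $p^*(m)$ is non-increasing and we may take $m=\lfloor(1-\epsilon)M\rfloor$. After passing to subsequences, four cases cover the first assertion.

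1) \emph{$\max\{G,D\}=o(k)$.} Then $m\le(1-\epsilon/2)k$. Use Lemma~\ref{lem:nuis} with $b=k-1$. By \eqref{eq:det} for $A_S^\top$, w.h.p.\ $Q=0$. The probability of success is thus at most $1/(n-k+1)+o(1)$.

2) \emph{$D\ge G$ and $D\ge ck$.} The inequality $D\ge G$ and the assumption $k\le\rho n$ give
\[
\frac{ks}{\log(1+ks)}\le\frac{4\log n}{\log(n/k)}\le C\log k.
\]
Hence $s\to0$, and so $\log n=o(D)$. Put $r=\lfloor(1-\epsilon)D\rfloor$ and use Lemma~\ref{lem:nuis} with $b=m-r=(1-\epsilon)k+O(1)$. By \eqref{eq:det}, w.h.p.\ $Q$ has rank $r$. For $j>b$, let $u_j$ be the $j$th column of $QA$. Fix a small $\kappa>0$. By \eqref{eq:hw} and a union bound over pairs, w.h.p.
\[
\|u_j\|^2\le2r,\qquad2(1-\kappa)r\le\|u_i-u_j\|^2\le2(1+\kappa)r\quad(i\ne j).
\]
Condition on such an $A$ and on $I'$. The Sudakov--Fernique inequality \cite{Ver} compares $\pm\ip z{u_j}$ with independent $\mathcal N(0,(1-\kappa)r)$ variables. It shows that the expected maximum over any $N\to\infty$ indices is at least $(1-o(1))\sqrt{2(1-\kappa)r\log N}$. By Gaussian concentration, the maximum has variance $O(r)$. Now $\log|I'|\sim\log k$ and $\log(n-k)\sim\log n$. So w.h.p.\ there are $i\in I'$ and $j\notin S\cup I'$ with
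\[
\ip z{u_j-u_i}\ge(1-\kappa)\sqrt{2r}\big(\sqrt{\log k}+\sqrt{\log n}\big)=(1-\kappa)\sqrt{rsD}.
\]
Replacing $i$ by $j$ in $I'$ changes the log-likelihood by
\[
\mu\ip z{u_j-u_i}-\frac s2\|u_j-u_i\|^2\ge s\big((1-\kappa)\sqrt{rD}-(1+\kappa)r\big),
\]
which is positive for small $\kappa$. The Bayes decoder maximizes the likelihood, so it fails w.h.p.

3) \emph{$G\ge D$ and $G/k\to\infty$.} Then $m\le(1-\epsilon/2)G$. Take $x=\mu\mathbf 1_I$, put $P=ks$, and let $f_0$ be the density of $\mathcal N(0,(1+P)\Id)$. Then
\[
\imath=\frac m2\log(1+P)+\frac{\|Ax\|^2+2\ip{Ax}z-P\|z\|^2}{2(1+P)}.
\]
The first term is at most $(1-\epsilon/2)L$. The second has mean zero and variance at most $CmP/(1+P)\le Cm\log(1+P)=O(L)$. Chebyshev's inequality and \eqref{eq:vh} with $u=(1-\epsilon/4)L$ finish this case.

4) \emph{$G\ge D$ and $ck\le G\le Ck$.} Since $D=O(k)$, we have $ks\to\infty$. Hence $L=\frac G2\log(1+ks)$ satisfies $k=o(L)$. Increase $m$ to $k+d$, where $d=\lfloor(1-\epsilon)G\rfloor$, and take $x_I$ uniform on $[\mu,2\mu]^k$. Extending the integral over $x_I$ to $\Real^k$ and using \eqref{eq:det}, we get w.h.p.
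\[
f(y|A,I)\le\mu^{-k}\det(A_I^\top A_I)^{-1/2}\le(cks)^{-k/2}.
\]
Also $\|y\|^2\le10mks$ w.h.p. Let $f_0$ be uniform on this ball, whose volume is at most $(Cks)^{m/2}$. Then w.h.p.\ $\imath\le\frac d2\log(ks)+O(k)\le(1-\epsilon/2)L$, and \eqref{eq:vh} applies.

For the lattice assertion it remains to treat $M^+=2L/\log k$ and $m=\lfloor(1-\epsilon)M^+\rfloor$. Take $x=\mu\mathbf 1_I$ with $I$ uniform, and reveal $A\mathbf 1_I$ to the decoder. This vector lies in a fixed translate of $\Delta\mathbb Z^m$, where $\Delta$ is the step of the progression. W.h.p.\ its norm is at most $\sqrt{2mk}$. By comparing volumes, there are at most $(Ck)^{m/2}$ such points. The probability of success is therefore at most $o(1)+e^{-L}(Ck)^{m/2}\to0$.
\end{IEEEproof}

Combining Theorems~\ref{thm:ach} and~\ref{thm:conv} gives the thresholds announced in the introduction.

\begin{cor}[Universality]
If $k\ge n^{2/3}$ or $s\le k^{o(1)}$, every subgaussian ensemble has threshold $M$. In the linear regime the threshold is
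\begin{equation}
\label{eq:linear}
k+\frac{8\sigma^2\log n}{\mu^2}.
\end{equation}
\end{cor}
\begin{IEEEproof}
If $k\ge n^{2/3}$, then $L\le k\log(en/k)$ gives $2L/\log k\le(1+o(1))k$. If $s\le k^{o(1)}$, then $2L/\log k\le(1+o(1))G$. In both cases $M^+\sim M$. In the linear regime, $D\sim8s^{-1}\log n$ and $L=O(k)$. Thus $G=o(k)$ when $ks\to\infty$, and $G=O(1/s)=o(D)$ when $ks$ is bounded.
\end{IEEEproof}

\begin{cor}[Best and worst ensembles]
\label{cor:lattice}
Ensembles with a bounded density have threshold $M$, and lattice ensembles have threshold $M^+$. In particular, let $k=n^{\vartheta+o(1)}$ and $s=k^{\beta+o(1)}$, with $\vartheta\in(0,1)$ and $\beta\ge0$, and put $\nu=2(1-\vartheta)/\vartheta$. The two thresholds are
\[
\Big(1+\frac\nu{1+\beta}\Big)k\qquad\text{and}\qquad\max\Big\{1+\frac\nu{1+\beta},\ \nu\Big\}k.
\]
They differ exactly when $\vartheta<2/3$ and $\beta>\vartheta/(2-3\vartheta)$.
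\end{cor}

For example, let $k=\sqrt n$. Bernoulli matrices match Gaussian ones up to $s=k$. Beyond that point their threshold stays at $2k$, while the Gaussian threshold decreases towards $k$.

\section{Related Work}
The closest work in scope is \cite{TBH}, which builds on \cite{AT}. Under their hypothesis $k\mu^4/\log k\to\infty$, with $\sigma$ fixed, \eqref{eq:linear} shows that the best constant in $m=O(k)$ is $1$. It also shows that $O(k)$ measurements suffice in the linear regime if and only if $k\mu^2/\log k$ stays bounded away from zero. For Bernoulli matrices, \cite{TBH} derives the necessary condition $m\ge2k\log(n/k)/\log(\pi ek/2)$ from the binary adder channel. Our lattice converse uses the same counting principle, and Corollary~\ref{cor:lattice} determines when this bound is tight.

For Gaussian matrices, conditions that are optimal in order were developed in \cite{Wai,FRG,WWR,Rad}. The converse of \cite{WWR} holds for all centered unit-variance laws, and it contains $k$ and essentially $G$ as separate lower bounds. Rahnama Rad \cite{Rad} gave sufficient conditions on $m-k$ and asked for their extension to non-Gaussian matrices. Sharp constants for Gaussian matrices were obtained in \cite{JKR} for fixed $k$, in \cite{SC} for certain priors and scalings, and in \cite{RXZ} for approximate recovery of binary signals. The expression $\sqrt{\log k}+\sqrt{\log n}$ is the exact selection boundary of the Gaussian sequence model \cite{BNST}.

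For subgaussian matrices, Ndaoud and Tsybakov \cite{NT} give a polynomial-time decoder using $O(k\log(en/k)+s^{-1}\log n)$ measurements. Roy, Tewari and Zhu \cite{RTZ} find the sharp constant in $2s^{-1}\log n$ when $k=O(\log n)$ and $m$ is a power of $n$, and they extend the achievability part to subgaussian entries. Theorems~\ref{thm:ach} and~\ref{thm:conv} allow all diverging $k\le\rho n$ and all $s$.

The quantity $2L/\log k$ is familiar from pooled data problems, where the signal is binary \cite{SCpool}. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} determined when every set of a given proportional number of columns of a Bernoulli matrix is linearly independent. Their threshold is a noiseless relative of the lattice term in $M^+$.

Lemma~\ref{lem:structure} belongs to inverse Littlewood--Offord theory. Its gain of about $\sqrt k$ per coordinate is the one found by Nguyen and Vu \cite{NV}, and the idea of exploiting short relations instead of a full structure theorem appears in \cite{FJLS}. The proof below combines the level sets of Hal\'asz \cite{Hal}, reduction modulo the diameter as in \cite{Ruz}, and the greedy selection of Tao and Vu \cite{TV}. We state the conclusion as a random guessing rule so that it can be combined with double sampling, which permits noise and unbounded amplitudes.

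\section{Conclusion}
Every subgaussian ensemble needs between $(1-o(1))M$ and $(1+o(1))M^+$ measurements for exact support recovery. Both bounds are attained, and they agree throughout the linear regime. Where they differ, we have not located the threshold for non-lattice laws covered neither by the bounded density assumption nor by Remark~\ref{rem:cramer}. The decoder performs an exhaustive search, and we make no claim about efficient algorithms.

\section*{Appendix}
We prove Lemma~\ref{lem:structure}. Write $F=F_v$ and $q=q(v)\ge k^{-K-1}$. For subsets of the line or of a circle, $|\cdot|$ denotes Lebesgue measure, and $jE$ is the $j$-fold sumset of $E$.

\emph{Step 1: a large set on which $F$ is small.} The set
\[
E=\{\theta\in[-C_0,C_0]:F(\theta)\le\Lambda^2\}
\]
is compact and symmetric, and it contains $0$. Since $q\le|E|+2C_0e^{-c_0\Lambda^2}$, we have $|E|\ge q/2$ for large $k$. Hence $\theta_0:=\max E\ge q/4\ge2/(h\sqrt t)$. The function $\sqrt F$ is subadditive, so $F\le j^2\Lambda^2$ on $jE$.

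Let $\pi$ be the projection onto the circle $\Real/\theta_0\mathbb Z$. We claim that $\pi(hE)$ is not the whole circle. Otherwise each $\theta\in[0,h\theta_0]$ equals $\theta'+j\theta_0$ with $\theta'\in hE$ and $|j|\le2h$. Then $[0,h\theta_0]\subset3hE$, and $F\le9k/\Lambda^4$ on this interval. But if $v_i^2\ge t$, the mean of $\sin^2(\theta v_i/2)$ over the interval is at least $\frac12-\frac1{2h\theta_0|v_i|}\ge\frac14$. So the mean of $F$ is at least $k/(4\Lambda^2)$, a contradiction.

Kneser's inequality \cite{Kne} states that non-empty compact subsets $X,Y$ of this circle satisfy $|X+Y|\ge\min\{|X|+|Y|,\theta_0\}$. A proper compact subset has measure less than $\theta_0$, so iteration gives $|\pi(hE)|\ge h|\pi(E)|\ge h|E|/2$. Put
\[
H=hE+\{0,\theta_0,\dots,(h-1)\theta_0\}\subset2hE.
\]
Each point of $\pi(hE)$ has at least $h$ preimages in $H$. Therefore
\begin{equation}
\label{eq:H}
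|H|\ge h^2q/4,\qquad H\subset[-2C_0h,2C_0h],\qquad F\le4k/\Lambda^4\text{ on }H.
\end{equation}

\emph{Step 2: short random sums are concentrated.} Call $i$ \emph{good} if the mean of $\sin^2(\theta v_i/2)$ over $H$ is at most $\Lambda^{-2}$. By \eqref{eq:H}, at most $4k/\Lambda^2$ indices are not good. Let $b=C_0h$ and $\psi(u)=(1-b|u|)_+$. For an index set $B$, put $S_B=\sum_{j\in B}\zeta_jv_j$ and $\Psi(B)=\E\psi(S_B)$. Fourier inversion gives
\[
\Psi(B)=\frac1{2\pi b}\int_\Real\Big(\frac{\sin(\theta/2b)}{\theta/2b}\Big)^2\prod_{j\in B}\cos^2(\theta v_j/2)\,d\theta.
\]
The integrand is non-negative, and its first factor is at least $\sin^21$ on $H$. So if $B$ consists of at most $\Lambda^2/2$ good indices, then
\begin{equation}
\label{eq:Psi}
\Psi(B)\ge\frac ch\int_H\Big(1-\sum_{j\in B}\sin^2(\theta v_j/2)\Big)d\theta\ge\frac{c|H|}{2h}\ge2c_1hq
\end{equation}
for a constant $c_1>0$.

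\emph{Step 3: greedy selection.} Start with $B=\emptyset$, for which $\Psi(B)=1$. As long as some good $i\notin B$ has $\Psi(B\cup\{i\})<\frac34\Psi(B)$, add it to $B$. By \eqref{eq:Psi} and $q\ge k^{-K-1}$, this stops after $O(\Lambda)<\Lambda^2/2$ steps. Let $R$ consist of the final $B$ and the indices that are not good. Then $|R|\le k/\Lambda$ for large $k$. For $i\notin R$, the symmetry of $S_B$ and $\psi$ gives
\[
\tfrac34\Psi(B)\le\Psi(B\cup\{i\})=\tfrac12\Psi(B)+\tfrac12\E\psi(S_B-v_i).
\]
Since $\psi\le1$ and $\psi$ vanishes outside $[-1/h,1/h]$,
\[
\Pr(|S_B-v_i|\le1/h)\ge\E\psi(S_B-v_i)\ge\tfrac12\Psi(B)\ge c_1hq.
\]
This is \eqref{eq:guess}.\hfill$\blacksquare$

\end{document}
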